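\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Learning the history of group and link persistence from one snapshot of a dynamic planted partition model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the dynamic block model of Barucca, Lillo, Mazzarisi and Tantari, both groups and links remember their past. We show that the two memories can be separated from a single undated snapshot of bounded mean degree. We consider $k$ symmetric assortative groups evolving since the infinite past, with $k$ and the mean degree known. The assortativity and the two persistences lie in a known compact subinterval of $(0,1)$, and the persistences may change arbitrarily at every step. Above the information-theoretic detectability threshold, one estimator consistently recovers the assortativity and both persistences at every fixed past time. Below it, none of these numbers can be estimated consistently, even if all the others are known. Polynomial time suffices at any fixed margin above the Kesten--Stigum bound, which is the detectability threshold when $k=2$. The main step is a rigidity theorem: the tree moments of any labelling correlated with the communities determine the whole dynamics.
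\end{abstract}

\maketitle

A network can resemble its past because nodes stay in their groups, or because links survive after the reason for them has gone. Barucca, Lillo, Mazzarisi and Tantari \cite{BLMT} asked how to tell these mechanisms apart. To the dynamic block model with group persistence $\eta$ \cite{GZCMP} they added a link persistence $\xi$. They found that communities inferred from one snapshot can be closer to a past partition than to the present one, and they corrected this lag by estimating $\xi$ and $\eta$ from the time series. Other work on identifying network dynamics also uses observations at several times \cite{MM,BH,Tiz}.

Many networks are observed only once, and it may seem that the question is then hopeless. In \cite{BLMT} a snapshot is treated as a static block model with an effective assortativity, so that all the parameters merge into one number. That description is exact for a single link. But links that share a node are dependent through the past of that node, and snapshots of dynamic models can differ from their static counterparts \cite{HPK}.

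We prove that this dependence records the entire dynamics. We work with symmetric assortative groups, an infinite past, and parameters bounded away from $0$ and $1$, and we let $\xi$ and $\eta$ take different unknown values at every step. Above the detectability threshold, one sparse graph determines each of these values as its size grows. For example, it reveals whether the groups were unusually unstable ten steps ago, and whether the links were. Below the threshold none of the values can be estimated consistently.

The closest results concern static models. For two symmetric groups, the parameters can be estimated above the Kesten--Stigum (KS) bound and not below it \cite{MNS}. For a bounded kernel with constant expected degree, Abbe, Li and Sly \cite{ALS} learn the projection on the eigenfunctions whose eigenvalues exceed the KS bound, provided those eigenvalues are simple. The kernel of a snapshot has infinite rank, and all but finitely many of its eigenvalues lie below the bound. We learn the whole kernel, and we do so down to the information-theoretic threshold.

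Several tools are borrowed. Holding out links and counting weighted stars on them comes from \cite{ALS}; we use arbitrary trees. The relation between tree counts and invariant $\sigma$-algebras is familiar from fractional isomorphism \cite{GR}, and our study of projections is inspired by \cite{Dou}. The efficient initialization is the self-avoiding walk method of \cite{MNS2,HS}. The impossibility proof adapts the overlap truncation with which Mossel, Sly and Sohn \cite{MSS} related recovery, testing and estimation in finite block models. The new ingredient is the rigidity theorem, which holds at every parameter value in our class and for every nonzero overlap.

Section \ref{s:model} defines the model and states the main theorem. Section \ref{s:rigid} proves rigidity. Section \ref{s:alg} turns it into an algorithm, which also estimates the time lag profile of a given partition, and gives a convergence rate for two groups with constant persistences. Section \ref{s:thr} shows that learning and detection have the same threshold, and removes the Markov assumption for two groups with constant link persistence. We close with open questions.

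\section{Definition of the model}\label{s:model}

The number of groups $k\ge2$, the mean degree $c>0$ and a bound $\delta\in(0,1/2)$ are fixed and known. The number of nodes $n$ tends to infinity, and $K$ denotes constants independent of $n$. Time is counted backwards: \emph{age} $s\in\N=\{0,1,\dots\}$ means $s$ steps before the observation.

Each node $i$ has an independent history $X_i\in[k]^\N$ with uniform marginals. In passing from age $s+1$ to age $s$, it keeps its group with probability $\eta_s$ and otherwise draws a uniform one. We call the law of a history $\mu$. At age $s$, each pair of nodes independently copies its previous state, link or no link, with probability $\xi_s$. Otherwise it is redrawn, and a pair with histories $x,y$ becomes a link with probability $\frac cn[1+a(k\one\{x_s=y_s\}-1)]$. We observe only the graph $G$ at age $0$. The unknown parameter is
\[
\theta=(a,\xi_0,\eta_0,\xi_1,\eta_1,\dots)\in\Theta=[\delta,1-\delta]^\N ,
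\]
and $\Theta$ is compact in the product topology. An estimator is \emph{consistent at $\theta$} if each coordinate converges in probability to the true value. The \emph{stationary} case $\xi_s\equiv\xi$, $\eta_s\equiv\eta$ is the model of \cite{BLMT} in the long-time limit.

A pair was last redrawn at age $s$ with probability $(1-\xi_s)\prod_{u<s}\xi_u$. Given the histories, links are therefore independent, with probabilities $\frac cn(1+\psi(X_i,X_j))$, where
\begin{equation}\label{e:kernel}
\psi(x,y)=\sum_{s\ge0}b_s\big(k\one\{x_s=y_s\}-1\big),\qquad b_s=a(1-\xi_s)\prod_{u<s}\xi_u .
\end{equation}
We have $\delta\le1+\psi\le k$ and $\sum_{s\ge m}b_s\le(1-\delta)^m$. The sequence $b$ determines $a=\sum_sb_s$ and $1-\xi_s=b_s/\sum_{u\ge s}b_u$.

Let $\R^k_0$ be the space of zero-sum vectors, and put $e_\alpha=\sqrt k(\one_\alpha-1/k)\in\R^k_0$ for $\alpha\in[k]$. Then $e_\alpha\cdot e_\beta=k\one\{\alpha=\beta\}-1$. When $k=2$ we identify $\R^k_0$ with $\R$ and the two groups with $e_\alpha=\pm1$. Let $H=H_\theta$ be the Hilbert space of $\R^k_0$-valued sequences with $\ip{h,h'}=\sum_sb_s\,h_s\cdot h'_s$, and let $\Phi(x)=(e_{x_s})_s$. Then
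\[
\psi(x,y)=\ip{\Phi(x),\Phi(y)},\qquad \|\Phi\|^2\le k,\qquad \E\Phi=0 .
\]
The covariance operator $\Sigma h=\E[\Phi\ip{\Phi,h}]$ is
\begin{equation}\label{e:cov}
(\Sigma h)_s=\sum_uC_{su}b_uh_u,\qquad C_{su}=C_{us}=\prod_{s\le j<u}\eta_j\quad(s\le u).
\end{equation}
Its norm $\lambda=\lambda(\theta)\ge b_0$ is continuous in $\theta$. The KS bound is $c\lambda^2=1$.

A \emph{score} is a vector $z\in\R^n$ with $\sum_iz_i^2\le n$. Its \emph{overlap profile} is
\[
q(z)=\frac1n\sum_iz_i\Phi(X_i)\in H .
\]
If $k=2$ and $z\in\{\pm1\}^n$, then $|q_s(z)|$ is the usual overlap of $z$ with the planted partition of age $s$. Communities are \emph{detectable} if some scores $z\in[-1,1]^n$, computed from $G$, $\theta$ and independent randomness, satisfy $\liminf_n\E\|q(z)\|>0$. Deleting links at random lowers $c$, so this property is monotone in $c$. The \emph{detectability threshold} $c_*(\theta)$ is the infimum of the degrees at which it holds.

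\begin{theorem}\label{t:main}
For every $k\ge2$ the following hold.
\begin{enumerate}
\item[(a)] There is an estimator, based on $G$ alone, that is consistent at every $\theta\in\Theta$ with $c>c_*(\theta)$.
\item[(b)] If $c<c_*(\theta)$, then $\theta$ has a neighbourhood in which any estimator is consistent at only finitely many points. In particular no coordinate can be estimated consistently near $\theta$, even if all the others are known.
\item[(c)] We have $c_*(\theta)\le\lambda^{-2}$, with equality when $k=2$. For every $\rho_0>1$ there is a polynomial-time estimator that is consistent at every $\theta\in\Theta$ with $c\lambda^2\ge\rho_0$.
\end{enumerate}
\end{theorem}

In the stationary case, the effective assortativity at lag $\tau$ found in \cite{BLMT} equals $\sum_sb_s\eta^{2|s-\tau|}$. This is $\|\Sigma h\|^2/\ip{h,\Sigma h}$ for $h$ supported at age $\tau$, so it is at most $\lambda$. Thus (c) covers the interior of the detectable region proposed there.

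\section{Single snapshot identifiability}\label{s:rigid}

Let $F$ be a finite tree with at least one edge, and let $q\in H_\theta$. Put $y_v=q$ at each leaf $v$, and let the $y_v$ at the other vertices be independent copies of $\Phi$. The \emph{tree moment} of $F$ is
\[
t_F(\theta,q)=\E\prod_{vw\in F}\ip{y_v,y_w}.
\]
We shall see that these numbers can be measured when $q$ is the profile of a score. The profile itself is unknown, so we need to identify $\theta$ whatever the profile is.

\begin{theorem}[Rigidity]\label{t:rigid}
Let $\theta,\theta'\in\Theta$, $q\in H_\theta\setminus\{0\}$ and $q'\in H_{\theta'}$. If $t_F(\theta,q)=t_F(\theta',q')$ for all trees $F$, then $\theta=\theta'$ and $|q_s|=|q'_s|$ for all $s$.
\end{theorem}

\begin{proof}
Attach a vector $v_\tau\in H$ to each rooted tree $\tau$. The one-vertex tree gets $q$. If the subtrees below the root are $\tau_1,\dots,\tau_d$ with $d\ge1$, then
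\begin{equation}\label{e:rec}
v_\tau=\E\Big[\Phi\prod_{j=1}^d\ip{v_{\tau_j},\Phi}\Big].
\end{equation}
Let $V\ne0$ be the closed span of these vectors and $P$ the orthogonal projection on $V$. The first three steps show that $P$ cannot discard an age or mix two ages. The last step reads $\theta$ from the law of $P\Phi$.

\smallskip\noindent\emph{Step 1: $P$ preserves a product of simplices.}
The case $d=1$ of \eqref{e:rec} gives $\Sigma V\subset V$, so $P$ commutes with $\Sigma$. If $y\perp V$, then by \eqref{e:rec} and $\E\Phi=0$ the variable $\ip{y,\Phi}$ is orthogonal to all polynomials in the variables $\ip{v_\tau,\Phi}$. These variables are bounded, so the polynomials are dense in $L^2(\sigma(P\Phi))$. Hence
\begin{equation}\label{e:cond}
\E[\Phi\mid P\Phi]=P\Phi .
\end{equation}
Let $\Delta=\operatorname{conv}\{e_\alpha\}$ and $\cK=\Delta^\N$. This compact set is the closed convex hull of the range of $\Phi$. By \eqref{e:cond}, $P\Phi\in\cK$ almost surely. Since $\Phi$ is continuous and $\mu$ has full support, $P\Phi(x)\in\cK$ for every $x$. Therefore $P\cK\subset\cK$.

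\smallskip\noindent\emph{Step 2: $V$ contains vectors of finite support.}
We prove two claims.
\begin{enumerate}
\item[(i)] If $h\in V$, $h_s\to0$ and $h_u\ne0$, then some $v\in V$ has finite support containing $u$.
\item[(ii)] If $B\subset\N$ is the support of some $v\in V$, then $P$ commutes with multiplication by $\one_B$.
\end{enumerate}
For $h\in V$ let $A_s(h)$ be the set of $\alpha$ that maximize $h_s\cdot e_\alpha$. The maximizers of $\ip{h,\cdot}$ on $\cK$ form the face
\[
\cK_h=\prod_s\operatorname{conv}\{e_\alpha:\alpha\in A_s(h)\}.
\]
Since $\ip{h,Py}=\ip{h,y}$, we have $P\cK_h\subset\cK_h$. This face has a unique point of least norm, given by
\[
m(h)_s=\frac1{|A_s(h)|}\sum_{\alpha\in A_s(h)}e_\alpha .
\]
As $P$ does not increase norms, it fixes this point. So $m(h)\in V$.

For (i), let $y=m(-h)$. The number $y_s\cdot e_\alpha$ is a nonnegative constant on $A_s(-h)$ and equals $-1$ elsewhere, and $h_s\cdot e_\alpha$ is constant on $A_s(-h)$. Since $h_s\to0$, for each fixed $t>0$ we get $A_s(y+th)=A_s(-h)$ for all large $s$. If $t$ is large, then $A_u(y+th)\subset A_u(h)$, which is disjoint from $A_u(-h)$ because $h_u\ne0$. So $v=m(y+th)-y$ has the required properties.

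For (ii), let $U_s^\pm=\operatorname{span}\{e_\alpha-e_\beta:\alpha,\beta\in A_s(\pm v)\}$. The closed span of $\cK_{\pm v}-\cK_{\pm v}$ is $\{y:y_s\in U_s^\pm\text{ for all }s\}$, and both of these spaces are $P$-invariant. For $s\notin B$ we have $U_s^\pm=\R^k_0$. For $s\in B$ the sets $A_s(v)$ and $A_s(-v)$ are disjoint, so $U_s^+\cap U_s^-=0$. The intersection of the two spaces therefore consists of the sequences vanishing on $B$. It is $P$-invariant, and so is its orthogonal complement.

\smallskip\noindent\emph{Step 3: $P$ acts in the same way at all ages.}
By \eqref{e:cov}, $\Sigma=T\otimes I$, where $(Tf)_s=\sum_uC_{su}b_uf_u$ is a compact positive operator on $\ell^2(b)$. Dominated convergence gives $(Tf)_s\to0$. Put $\eta_{-1}=0$ and let $J$ be the symmetric tridiagonal matrix with
\[
J_{ss}=\frac1{1-\eta_{s-1}^2}+\frac{\eta_s^2}{1-\eta_s^2},\qquad J_{s,s+1}=-\frac{\eta_s}{1-\eta_s^2}\ne0 .
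\]
Direct multiplication gives $JC=I$, so $(JTf)_s=b_sf_s$ and $T$ is injective. An eigenvector $f_i$ with eigenvalue $\lambda_i$ solves the three-term recurrence $(Jf_i)_s=\lambda_i^{-1}b_sf_i(s)$. Hence
\begin{equation}\label{e:poly}
f_i(s)=p_s(1/\lambda_i)\,f_i(0),
\end{equation}
where the polynomials $p_s$ do not depend on $i$. It follows that $f_i(0)\ne0$ and that the eigenvalues $\lambda=\lambda_1>\lambda_2>\cdots$ are simple. They tend to zero, and the normalized $f_i$ form an orthonormal basis.

Since $P$ commutes with $\Sigma$, there are orthogonal projections $\Pi_i$ of $\R^k_0$ with $P(f_i\otimes e)=f_i\otimes\Pi_ie$. Some $\Pi_i$ is nonzero. So $V$ contains a vector $h=f_i\otimes e$ with $h_0\ne0$ and $h_s\to0$. By Step 2, $P$ commutes with $\one_B$ for a finite set $B\ni0$. Thus for any $e\in\R^k_0$ the vector $y=P(\one_0\otimes e)$ is supported in $B$. Taking its inner product with $f_i\otimes e'$ and using \eqref{e:poly}, we obtain
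\[
b_0\;e\cdot\Pi_ie'=\sum_{s\in B}b_s\,p_s(1/\lambda_i)\;y_s\cdot e' .
\]
The right side is a fixed polynomial evaluated at $1/\lambda_i\to\infty$, and the left side is bounded. The polynomial is therefore constant. All the $\Pi_i$ equal one projection $\Pi\ne0$, and $(Ph)_s=\Pi h_s$ for all $h$ and $s$.

\smallskip\noindent\emph{Step 4: reading the parameters.}
Primes denote the objects built from $(\theta',q')$. The inner product $\ip{v_\tau,v_\sigma}$ is the moment of the tree obtained by joining the two roots with an edge. So $v_\tau\mapsto v'_\tau$ extends to a linear isometry $O$ of $V$ onto $V'$, with $Oq=q'$. By \eqref{e:rec}, each joint moment of order at least two of the bounded centred variables $\ip{v_\tau,\Phi}$ is such an inner product. Hence $OP\Phi$ and $P'\Phi'$ have the same law.

The support of $P\Phi$ is $S^\N$, where $S=\{\Pi e_\alpha:\alpha\in[k]\}$. Extend $\Pi$ to $\R^k$ by fixing the constant vectors. Since $\Pi\Delta\subset\Delta$, the extension is a symmetric idempotent stochastic matrix. Such a matrix averages over the blocks of a partition of $[k]$, here with at least two blocks. So $S$ consists of the affinely independent points $\sqrt k(\one_A/|A|-1/k)$, one for each block $A$.

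Call distinct $y,y'\in S^\N$ \emph{adjacent} if no other unordered pair of points of $S^\N$ has the sum $y+y'$. By affine independence, this holds exactly when they differ at one age. Consider the differences $y-y'$ of adjacent points, and join two differences if they are not orthogonal. Differences at distinct ages are orthogonal, while differences at the same age that involve a common block are not. The connected components therefore span the spaces $V_s=\one_s\otimes\Pi\R^k_0$.

This description is invariant under linear isometries. So $OV_s=V'_{\pi(s)}$ for a bijection $\pi$ of $\N$. The block of the covariance of $P\Phi$ between $V_u$ and $V_s$ has norm $\sqrt{b_sb_u}\,C_{su}$. It follows that $b'_{\pi(s)}=b_s$ and $C'_{\pi(s)\pi(u)}=C_{su}$. An age $u$ lies between $s$ and $t$ exactly when $C_{st}=C_{su}C_{ut}$. Hence $\pi$ is monotone, and a monotone bijection of $\N$ is the identity. We conclude that $b=b'$ and $\eta_s=C_{s,s+1}=\eta'_s$, so $\theta=\theta'$. Finally $Oq=q'$ gives $|q_s|=|q'_s|$.
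\end{proof}

\section{The tree moment algorithm}\label{s:alg}

The algorithm has three phases.
\begin{enumerate}
\item Put each link of $G$ independently in $G_2$ with probability $1/\log n$, and otherwise in $G_1$. Compute a score $z$ from $G_1$ and independent randomness.
\item Estimate the tree moments of $q(z)$ from $G_2$.
\item Output a parameter $\hat\theta$ and a profile $\hat q$ whose moments match the estimates.
\end{enumerate}
We call $z$ \emph{informative} if $\lim_{t\downarrow0}\limsup_n\PP(\|q(z)\|\le t)=0$.

\begin{theorem}\label{t:alg}
Phases 2 and 3 can be run in polynomial time so that, for every $\theta\in\Theta$ and every informative score computed as in phase 1, $\hat\theta$ is consistent and $|\hat q_s|-|q_s(z)|\to0$ in probability for every fixed $s$.
\end{theorem}

The overlap between an inferred partition and the past planted ones is measured in \cite{BLMT} by simulation, where the planted partitions are known. Theorem \ref{t:alg} estimates it from the snapshot, for any detection method that is informative when run on $G_1$. The next two subsections prove the theorem.

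\subsection*{Estimate of the tree moments}
Let $W_{ij}=\frac{n\log n}c\one\{ij\in G_2\}-1$. For a tree $F$ on the vertex set $[r]$, colour the nodes independently and uniformly by $\chi:[n]\to[r]$, and set
\[
\hat t_F=\Big(\frac rn\Big)^r\sum_{\substack{\iota:[r]\to[n]\\ \chi\circ\iota=\mathrm{id}}}\ \prod_{v\text{ leaf}}z_{\iota(v)}\prod_{vw\in F}W_{\iota(v)\iota(w)} .
\]
Summing from the leaves inwards computes this in $O(rn^2)$ operations.

\begin{lemma}\label{l:tree}
For every such score, $\E|\hat t_F-t_F(\theta,q(z))|\le K_F\,n^{-1/2}(\log n)^{r/2}$.
\end{lemma}

\begin{proof}
Condition on $X$, $G_1$ and $z$. The $W_{ij}$ are then independent, with $\E|W_{ij}|\le K$ and $\E W_{ij}^2\le Kn\log n$. Their means are $\psi(X_i,X_j)+O(1/n)$ for $ij\notin G_1$.

View $\hat t_F$ as a sum over all injective maps, with the colour constraint as an indicator. Maps with disjoint images give independent terms. Two maps whose images share $j\ge1$ nodes share at most $j-1$ edges. Each node carries at most two factors $z$, so the absolute values of the $z$-weights sum to at most $K_Fn^{2r-j}$ over such pairs. The conditional variance is thus at most
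\[
K_F\sum_{j=1}^rn^{-j}(n\log n)^{j-1}\le K_F(\log n)^r/n .
\]

The maps that are not injective or that use a link of $G_1$ form a fraction $O((n+|G_1|)/n^2)$ of all maps, where $|G_1|$ counts links. By Cauchy--Schwarz, the conditional mean equals
\[
n^{-r}\sum_{\iota:[r]\to[n]}\ \prod_{v\text{ leaf}}z_{\iota(v)}\prod_{vw\in F}\psi(X_{\iota(v)},X_{\iota(w)})
\]
up to an error of expected size $O(n^{-1/2})$. This expression is a contraction of copies of $q(z)$ with the tensors $n^{-1}\sum_i\Phi(X_i)^{\otimes d}$. Replacing these tensors by $\E\Phi^{\otimes d}$ gives $t_F(\theta,q(z))$. Each replacement has expected Hilbert--Schmidt norm $O(n^{-1/2})$, and a contraction along a tree is bounded by the product of the norms.
\end{proof}

\subsection*{Estimate of the persistence parameters}
The set $\mathcal Z=\Theta\times\{q:|q_s|\le\sqrt k\text{ for all }s\}$ is compact and metrizable in the product topology, and it contains $(\theta,q(z))$. Each $t_F$ is continuous on $\mathcal Z$, because truncating the ages approximates it uniformly by polynomials in finitely many coordinates. This includes $\|q\|^2$, the moment of a single edge. Enumerate the trees and put
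\[
d(t,t')=\sum_j2^{-j}\min\{1,|t_{F_j}-t'_{F_j}|\}.
\]
Let $(\hat\theta,\hat q)$ minimize, to accuracy $1/m$, the first $m$ terms of $d(\hat t,t(\cdot))$ over a fixed finite $1/m$-net of $\mathcal Z$. The cost of this search depends only on $m$. We let $m=m_n\to\infty$ slowly enough that phases 2 and 3 take $O(n^3)$ operations.

By Lemma \ref{l:tree}, $d(\hat t,t(\theta,q(z)))\to0$ in probability. Uniform continuity and the triangle inequality then give $d(t(\hat\theta,\hat q),t(\theta,q(z)))\to0$ in probability. Fix $\epsilon>0$ and an age $s$. Consider the pairs of points $(\theta,q),(\theta',q')$ of $\mathcal Z$ with
\[
\|q\|\ge\epsilon,\qquad \operatorname{dist}(\theta,\theta')+\big||q_s|-|q'_s|\big|\ge\epsilon .
\]
They form a compact set. On it $d(t(\theta,q),t(\theta',q'))$ is positive by Theorem \ref{t:rigid}, and so bounded away from zero. Since $z$ is informative, Theorem \ref{t:alg} follows. \qed

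\subsection*{An informative score above the KS bound}
Suppose $c\lambda^2\ge\rho_0>1$. Let $c_1=(1-1/\log n)c$ and $\rho=c_1\lambda^2$. Take $\ell=\lceil K_0\log n\rceil$ with $K_0\ge2/\log\rho_0$, so that $\rho^\ell\ge n$ for large $n$. For a self-avoiding path $\gamma$ of length $\ell$ in the complete graph, let
\[
Z_\gamma=\prod_{ij\in\gamma}\big(\one\{ij\in G_1\}-c_1/n\big).
\]

We sum over paths by colour coding \cite{AYZ}. A uniform colouring with $\ell+1$ colours gives distinct colours to the nodes of $\gamma$ with probability $p\ge e^{-\ell-1}$. Draw $\lceil1/p\rceil$ colourings, and let $p\,\omega_\gamma$ be the fraction of them in which this happens. Then $\E\omega_\gamma=1$ and $\E\omega_\gamma^2\le2$. With $g$ a standard Gaussian vector, define
\begin{equation}\label{e:saw}
M_{ij}=n(c_1\lambda)^{-\ell}\sum_{\gamma:i\to j}\omega_\gamma Z_\gamma,\qquad z=\sqrt n\,\frac{Mg}{|Mg|},
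\end{equation}
with $z=0$ if $Mg=0$. The unknown normalization cancels in $z$. Dynamic programming over sets of colours computes $z$ in time $e^{O(\ell)}n^{O(1)}$, which is polynomial.

\begin{lemma}\label{l:saw}
If $c\lambda^2\ge\rho_0$, the score \eqref{e:saw} is informative.
\end{lemma}

\begin{proof}
Suppose the graph $\gamma\cap\gamma'$ has $r\ge1$ components and $e$ edges. Condition on the histories of the ends of these components and of the two paths. These nodes cut $\gamma\cup\gamma'$ into at most $3r+2$ stretches with disjoint interiors. A stretch of $j$ edges that lies on one path, with end histories $x,y$, has expectation
\[
(c_1/n)^j\ip{\Phi(x),\Sigma^{j-1}\Phi(y)},
\]
which is at most $K(c_1\lambda/n)^j$ in absolute value. A shared edge has conditional second moment at most $\frac{c_1}n(1+\psi+\frac{c_1}n)$. Since $\psi$ has mean zero in each variable, a shared stretch of $j$ edges contributes at most $K(c_1/n)^j$. The conditional expectation of $\omega_\gamma\omega_{\gamma'}Z_\gamma Z_{\gamma'}$ is therefore at most $K^r(c_1\lambda/n)^{2\ell}(n/\rho)^e$ in absolute value.

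A \emph{pattern} records which positions on the two paths hold the same node. Each component is specified by its length, two positions and an orientation, so in at most $2(\ell+1)^3$ ways. A pattern has $2\ell+2-e-r$ distinct nodes. With the normalization of \eqref{e:saw} applied twice, all pairs with a given pattern contribute at most
\begin{equation}\label{e:pat}
K^rn^{4-r}\rho^{-e}.
\end{equation}
This remains true if bounded functions of the end histories are inserted.

In $\E\sum_{ij}M_{ij}^2$ the paths have the same ends. If $r=1$ they coincide, and the contribution is at most $Kn^3\rho^{-\ell}\le Kn^2$. If $r\ge2$, the components at the two ends are specified by their lengths, over which $\rho^{-e}$ is summable. Each further component costs a factor $O(\ell^3/n)$. Thus $\E\sum_{ij}M_{ij}^2=O(n^2)$ and $|Mg|=O_\PP(n)$.

Let $v$ be a unit top eigenvector of $\Sigma$, and put $\varphi_i=\lambda^{-1/2}\ip{v,\Phi(X_i)}$. These variables are bounded and $\E\varphi_i^2=1$. Integrating along a path gives $\E[\varphi_iZ_\gamma\varphi_j]=(c_1\lambda/n)^\ell$, so $n^{-2}\varphi^{\mathsf T}M\varphi$ has mean $1+o(1)$. Disjoint paths are independent, so by \eqref{e:pat} its variance is $O(\ell^3/n)$. Hence
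\[
|M\varphi|\ge\varphi^{\mathsf T}M\varphi/|\varphi|=(1+o_\PP(1))\,n^{3/2}.
\]
Given $M$ and $X$, the variable $\varphi^{\mathsf T}Mg$ is centred Gaussian with standard deviation $|M\varphi|$. So
\[
\ip{v,q(z)}=\sqrt{\lambda/n}\;\varphi^{\mathsf T}Mg/|Mg|
\]
is bounded away from zero in probability.
\end{proof}

Clipping a score at $\pm L$ changes its profile by at most $\sqrt k/L$ in norm. Lemma \ref{l:saw} therefore gives $c_*\le\lambda^{-2}$. With Theorem \ref{t:alg}, this proves Theorem \ref{t:main}(c) except for the equality at $k=2$.

\subsection*{Rate in the stationary case}
For two groups with constant persistences, finitely many trees suffice.

\begin{theorem}\label{t:rate}
Let $k=2$ and $\rho_0>1$. There are $\beta>0$ and a polynomial-time estimator whose error is $O_\PP(n^{-\beta})$ at every stationary $(a,\xi,\eta)\in[\delta,1-\delta]^3$ with $c\lambda^2\ge\rho_0$. At Lebesgue-almost every such point the error is $O_\PP(n^{-1/2}\log^Kn)$.
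\end{theorem}

\begin{proof}
The ratio $\lambda_2/\lambda_1$ is continuous and less than one on the cube. So we can enlarge $K_0$ until $(\lambda_2/\lambda_1)^{2\ell}\le1/n$ throughout. Write $\perp$ for the projection orthogonal to $f_1$. The quantity
\[
\E\Big\|\sum_j(Mg)_j\Phi^\perp(X_j)\Big\|^2=\E\sum_i\Big\|\sum_jM_{ij}\Phi^\perp(X_j)\Big\|^2
\]
is a sum over pairs of paths with a common start. By \eqref{e:pat}, patterns with $r\ge2$ contribute $O(n^2\ell^3)$. If $r=1$, the paths share $e$ initial edges and then separate, and each free arm applies $\Sigma^{\ell-e}$ to $\Phi^\perp$. Such a pattern contributes at most $Kn^3\rho^{-e}(\lambda_2/\lambda_1)^{2(\ell-e)}\le Kn^2$. Also $|Mg|\ge|\varphi^{\mathsf T}Mg|/|\varphi|$ shows that $n/|Mg|=O_\PP(1)$. Hence $\|q(z)^\perp\|=O_\PP(n^{-1/2}\ell^{3/2})$.

The moment $t_F$ is a homogeneous polynomial in $q$ whose degree is the number $l$ of leaves, and it is even because $\Phi$ is symmetric. By Lemmas \ref{l:tree} and \ref{l:saw},
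\[
\hat t_F\big/|\hat t_{\rm edge}|^{l/2}=\tau_F(\theta)+O_\PP(n^{-1/2}\log^{K_F}n),\qquad\tau_F(\theta):=t_F(\theta,f_1).
\]

Each $\tau_F$ is real analytic on $(0,1)^3$. Indeed, for complex $|\xi|,|\eta|<1$ the operators $T$ form a holomorphic family of compact operators on $\ell^\infty$. At real parameters $\lambda_1$ is algebraically simple, so $f_1$, normalized with $f_1(0)>0$, is analytic with values in $\ell^\infty$. Expanding over the ages of the edges writes $\tau_F$ as a series of products of weights $b_s$, values $f_1(s)$ and moments of the labels. Each such moment is zero or a power of $\eta$, so the series converges locally uniformly in complex parameters.

The ring of analytic functions near a compact cube is Noetherian \cite{Fri}. So finitely many of the functions $\tau_F(\theta)-\tau_F(\theta')$ generate the same ideal as all of them. By Theorem \ref{t:rigid}, the corresponding finite vector $\tau(\theta)$ is injective on $[\delta,1-\delta]^3$. The \L ojasiewicz inequality \cite{BM} states that if $f,g$ are analytic near a compact cube, and $g$ vanishes at the zeros of $f$ in the cube, then $|g|\le K|f|^{\beta'}$ there for some $\beta'>0$. Applied to the squared distances, it gives
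\[
|\theta-\theta'|\le K|\tau(\theta)-\tau(\theta')|^{\beta'}.
\]
By the constant rank theorem, the derivative of the injective map $\tau$ has rank three somewhere, and by analyticity almost everywhere. At such a point $\theta$, the inequality holds for all $\theta'$ with $\beta'=1$ and a constant depending on $\theta$.

It remains to match $\tau$ to its estimate over a grid of mesh $1/n$. Keeping $O(\log n)$ ages evaluates $\tau$ to accuracy $1/n$ in polynomial time.
\end{proof}

\section{Comparison with the detectability threshold}\label{s:thr}

We now complete the proof of Theorem \ref{t:main}. Let $\Q$ be the Erd\H os--R\'enyi law with link probability $c/n$. Let $L^\theta_x(G)$ be the likelihood ratio with respect to $\Q$ given the histories $x=(x_1,\dots,x_n)$, and let $L^\theta=\E_xL_x^\theta$ be its prior average. Write $D_n(\theta,c)=\E\log L^\theta(G)$ for the relative entropy of the snapshot with respect to $\Q$. For two parameters and two sets of histories, put
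\[
R(x,x')=\frac1{n^2}\sum_{i,j}\psi(x_i,x_j)\psi'(x'_i,x'_j)=\Big\|\frac1n\sum_i\Phi(x_i)\otimes\Phi'(x'_i)\Big\|^2 .
\]
Independence of the links gives
\begin{equation}\label{e:second}
\E_\Q\big[L_x^\theta L^{\theta'}_{x'}\big]=\prod_{i<j}\Big(1+\frac c{n-c}\psi(x_i,x_j)\psi'(x'_i,x'_j)\Big)\le Ke^{cnR(x,x')/2}.
\end{equation}
The scores $z_i^{s,\alpha}=\one\{x'_{i,s}=\alpha\}-1/k$ satisfy
\begin{equation}\label{e:Rq}
R(X,x')=k\sum_{s,\alpha}b'_s\,\|q(z^{s,\alpha})\|^2 .
\end{equation}

\begin{lemma}\label{l:reg}
Under the snapshot law, $\operatorname{Var}\log L^\theta=O(n)$. For every $\epsilon>0$ there is a neighbourhood of $\theta$ such that, for all $\theta'$ in it, all large $n$ and all graphs $G$,
\[
|\log L^\theta(G)-\log L^{\theta'}(G)|\le\epsilon(n+|G|),\qquad|D_n(\theta,c)-D_n(\theta',c)|\le\epsilon n .
\]
\end{lemma}

\begin{proof}
In $L_x$ a link contributes the factor $1+\psi\in[\delta,k]$ and a non-link the factor $1-c\psi/(n-c)$. So changing one link changes $\log L^\theta$ by at most $K$. Generate $G$ from the histories and one uniform variable per pair. Resampling a pair variable changes a link with probability $O(1/n)$. Resampling a history changes a number of links with bounded second moment. The Efron--Stein inequality gives the variance bound.

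Fix $\epsilon'>0$. Truncating both kernels at a large age $m$ changes them uniformly by at most $\epsilon'$. If $\theta'$ is close to $\theta$, the truncated kernels differ by at most $\epsilon'$, and the priors of the first $m$ labels differ by a factor at most $e^{\epsilon'}$ per node. These changes alter $\log L$ by at most $K\epsilon'(n+|G|)$, which gives the first inequality. We can also couple the histories so that their first $m$ labels agree with probability at least $1-\epsilon'$. The two snapshots can then be coupled to differ in at most $K\epsilon'n$ links on average. With the first inequality and the one-link bound, this gives the second.
\end{proof}

\begin{lemma}\label{l:kl}
For $0<c<c'$ and $\epsilon>0$ there are $\kappa>0$ and $n_0$ such that the following holds for all $\theta$ and $n\ge n_0$. If a score $z\in[-1,1]^n$ computed at degree $c$ has $\E\|q(z)\|^2\ge\epsilon$, then $D_n(\theta,c')\ge\kappa n$.
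\end{lemma}

\begin{proof}
Thin a graph $G'$ of degree $c'$ to a graph $G$ of degree $c$, compute $z$ from $G$, and let
\[
Y=\sum_{i<j,\ ij\notin G}z_iz_j\Big(\one\{ij\in G'\}-\frac{c'-c}{n-c}\Big),\qquad\mathcal E=\{Y\ge(c'-c)\epsilon n/8\}.
\]
If $G'$ is Erd\H os--R\'enyi, then given $G$ and $z$ the terms are independent, centred and bounded by one, with total variance $O(n)$. Bernstein's inequality gives $\Q(\mathcal E)\le e^{-\kappa'n}$.

If $G'$ is a snapshot, then given $X$, $G$ and $z$ the variance of $Y$ is $O(n)$ and its mean is
\[
\tfrac12(c'-c)\,n\|q(z)\|^2+O(1+|G|/n).
\]
Since $\|q(z)\|^2\le k$, we have $\|q(z)\|^2\ge\epsilon/2$ with probability at least $\epsilon/(2k)$. So $\PP(\mathcal E)\ge\epsilon/(4k)$ for large $n$. By data processing, $D_n(\theta,c')\ge\PP(\mathcal E)\log(1/\Q(\mathcal E))-\log2$.
\end{proof}

\subsection*{Case $c>c_*$}
We construct an informative score that does not use $\theta$. Fix a countable dense subset $\Theta_0\subset\Theta$. Take a rational $c_0\in(c_*(\theta),c)$ and consider a snapshot of degree $c_0$. By Lemma \ref{l:kl}, $D_n(\theta,c_0)\ge\kappa n$ for some $\kappa>0$ and all large $n$. By Lemma \ref{l:reg}, some $\theta'\in\Theta_0$ has $L^{\theta'}\ge e^{\kappa n/2}$ with probability tending to one. Draw $X'$ from the posterior computed with the parameter $\theta'$. By \eqref{e:second},
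\begin{equation}\label{e:post}
\PP\big(R(X,X')\le\epsilon,\ L^{\theta'}\ge e^{\kappa n/2}\big)\le e^{-\kappa n/2}\,\E_{x,x'}\Big[\one\{R\le\epsilon\}\,\E_\Q L_x^\theta L_{x'}^{\theta'}\Big]\le Ke^{(c_0\epsilon-\kappa)n/2}.
\end{equation}
So $R(X,X')>\kappa/(2c_0)$ with probability tending to one. By \eqref{e:Rq} and the tail bound on $b'$, one of a fixed finite set of scores $z^{s,\alpha}$ then has a profile of norm at least a positive constant.

The algorithm tries all choices. For each rational $c_0\in(0,c)$ and each $\theta'\in\Theta_0$, it thins $G_1$ to degree $c_0$, draws $X'$ and forms the scores $z^{s,\alpha}$. It sets them to zero if $c_0$ exceeds the degree of $G_1$. List all these scores in a fixed order $z^{(1)},z^{(2)},\dots$, and put
\[
z=\sum_{j\le n}2^{-j}u_jz^{(j)},
\]
where the $u_j$ are independent and uniform on $[-1,1]$. Given everything except $u_j$, the probability that $\|q(z)\|\le t$ is at most $2^jt/\|q(z^{(j)})\|$. Hence $z$ is informative, and Theorem \ref{t:alg} proves Theorem \ref{t:main}(a).

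\subsection*{Case $c<c_*$}
We know that $c\lambda(\theta)^2<1$. Restrict to a neighbourhood of $\theta$ on which $c\lambda^2$ stays bounded away from one. For $\theta'$ in it, let $x,x'$ be independent samples from the prior of $\theta'$. Then $n^2R(x,x')=\|S_n\|^2$, where $S_n$ is a sum of $n$ independent centred vectors. They have norm at most $k$, and their covariance has norm $\lambda^2$. Bousquet's inequality \cite{Bou} gives
\[
\PP(\|S_n\|\ge\E\|S_n\|+t)\le\exp\Big(-\frac{t^2}{2n\lambda^2+4k\E\|S_n\|+2kt/3}\Big),
\]
and $\E\|S_n\|\le k\sqrt n$. Hence, for $0\le y\le\sqrt{\epsilon n}$,
\[
\PP\big(\sqrt{nR}\ge k+y\big)\le\exp\Big(-\frac{y^2}{2\lambda^2+4k^2/\sqrt n+2k\sqrt\epsilon/3}\Big).
\]
Fix $\epsilon$ so small that, for large $n$, the denominator stays below $2/c$ by a fixed margin. Integrating the tail gives
\begin{equation}\label{e:local}
\E_{x,x'}\big[e^{cnR/2}\one\{R\le\epsilon\}\big]\le K
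\end{equation}
for large $n$, uniformly on the neighbourhood.

Take $c'\in(c,c_*(\theta))$. If $\liminf D_n(\theta,c')/n$ were positive, then \eqref{e:post} with $\theta'=\theta$, together with \eqref{e:Rq}, would make communities detectable at degree $c'$. So $D_n(\theta,c')=o(n)$ along a subsequence, to which we now restrict. Let $\kappa$ be the constant of Lemma \ref{l:kl} for $c$, $c'$ and $\epsilon/(4k^2)$. By Lemma \ref{l:reg}, after shrinking the neighbourhood, $D_n(\theta',c')<\kappa n$ for all its points and all large $n$.

Let $\theta'$ be the true parameter and $X'$ a posterior sample at degree $c$. Lemma \ref{l:kl} and \eqref{e:Rq} give $\E R(X,X')\le\epsilon/4$, so $R(X,X')\le\epsilon$ with probability at least $3/4$. Put $N(G)=\E_{x,x'}[L_xL_{x'}\one\{R\le\epsilon\}]$. Then $N\le L^2$, and $\E_\Q N\le K$ by \eqref{e:second} and \eqref{e:local}. For every event $\mathcal E$ determined by $G$ and independent randomness,
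\[
\PP_{\theta'}(\mathcal E)\le\tfrac14+\E_\Q[\one_{\mathcal E}N/L]\le\tfrac14+\E_\Q[\one_{\mathcal E}\sqrt N]\le\tfrac14+\sqrt{K\,\Q(\mathcal E)} .
\]
Suppose an estimator is consistent at $m$ distinct points of the neighbourhood. For large $n$ it gives $m$ disjoint events, each of probability at least $3/4$ under its own parameter. Each has $\Q$-probability at least $1/(4K)$, so $m\le4K$. This proves Theorem \ref{t:main}(b).

\subsection*{Case $k=2$}
To prove $c_*\ge\lambda^{-2}$ it suffices, by Lemma \ref{l:kl}, to show that $D_n(\theta,c)=o(n)$ when $c\lambda^2<1$. We use the sub-Gaussian method of \cite{PWBM}. The labels of a node form a ferromagnetic Ising chain in zero field. Newman \cite{New} proved that a finite nonnegative combination $Y$ of such spins satisfies $\E e^Y\le e^{\operatorname{Var}(Y)/2}$. All moments of the spins are nonnegative, so for finitely supported $h$,
\[
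\E e^{\ip{h,\Phi}}\le\E e^{\ip{|h|,\Phi}}\le e^{\lambda\|h\|^2/2}.
\]

Jensen's inequality and \eqref{e:second} give $D_n\le K+\E_X\log\E_{x'}e^{cnR(X,x')/2}$. Keeping only the first $m$ ages changes $R$ by at most $2(1-\delta)^m$. After this truncation, let $\hat\Sigma=n^{-1}\sum_i\Phi(X_i)\otimes\Phi(X_i)$, and let $\Gamma$ be a standard Gaussian $m\times m$ matrix in an orthonormal basis. Then
\begin{align*}
\E_{x'}e^{cnR/2}&=\E_\Gamma\E_{x'}\exp\Big(\sqrt{c/n}\sum_i\ip{\Gamma\Phi(X_i),\Phi(x'_i)}\Big)\\
&\le\E_\Gamma\exp\Big(\frac{c\lambda}2\operatorname{tr}\Gamma\hat\Sigma\Gamma^{\mathsf T}\Big)=\det(I-c\lambda\hat\Sigma)^{-m/2},
\end{align*}
provided $c\lambda\|\hat\Sigma\|<1$. With probability tending to one, $c\lambda\|\hat\Sigma\|\le(1+c\lambda^2)/2$, and the right side is bounded. Otherwise we use $R\le1$. Thus $\limsup D_n/n\le c(1-\delta)^m$ for every $m$. The proof of Theorem \ref{t:main} is complete.

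\subsection*{Two groups without the Markov assumption}
With constant link persistence, the snapshot determines the law of a much more general group process. Let $\Theta^\circ$ be the set of triples $(a,\xi,\mu)$ with $a,\xi\in[\delta,1-\delta]$, where $\mu$ is a law on $\{\pm1\}^\N$ such that:
\begin{itemize}
\item $\mu$ is invariant under the global sign flip;
\item for each $m$, every value of the first $m$ labels has probability at least $\delta^m$;
\item the correlations $C_{su}=\E x_sx_u$ satisfy $C_{s,s+1}\ge\delta$ and $|C_{su}|\le\delta^{-1}(1-\delta)^{|s-u|}$.
\end{itemize}
Histories are drawn independently from $\mu$, and links follow \eqref{e:kernel} with $\xi_s\equiv\xi$. Consistency now refers to $a$, $\xi$ and every finite-dimensional marginal of $\mu$.

\begin{theorem}\label{t:nonmarkov}
For $k=2$ and $\Theta^\circ$ in place of $\Theta$, the following parts of Theorem \ref{t:main} hold: (a), the first sentence of (b), and (c) without the equality.
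\end{theorem}

\begin{proof}
The set $\Theta^\circ$ is compact in the weak topology, and the law of the first $m$ labels is positive and continuous on it. The proofs of the listed statements use nothing else about $\mu$ except $\E\Phi=0$ and Theorem \ref{t:rigid}. So it suffices to prove rigidity.

Steps 1 and 2 are unchanged. Let $v\in V$ have finite nonempty support $B$. Replacing $v$ by $m(v)$, we may assume $v_s=\pm1$ on $B$. Let $\mathcal E$ be the event that $\ip{v,\Phi}$ takes its second largest value. Since $b$ is strictly decreasing, $\mathcal E$ says that the history agrees with $v$ on $B$ except at $u=\max B$. By \eqref{e:cond} and claim (ii), $V$ contains
\[
\one_B\,\E[\Phi\mid\mathcal E]=v-2v_u\one_u .
\]
So $\one_u\in V$. Removing $u$ and repeating, we get $\one_s\in V$ for all $s\in B$.

Every $h\in\Sigma V$ satisfies $h_s\to0$. By claim (i), $\one_s\in V$ whenever $h_s\ne0$ for such an $h$. Full support gives $\Sigma q\ne0$, so some $\one_s$ lies in $V$. Taking $h=\Sigma\one_s$ and using $C_{s,s+1}>0$, we pass to the neighbouring ages. Hence $V=H$.

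As in Step 4, $O$ permutes the ages and preserves their weights. Both weight sequences are strictly decreasing, so $b=b'$ and $O$ multiplies each coordinate by a sign. Neighbouring correlations are positive under both laws, so all the signs agree. Thus $\mu=\mu'$ and $q'=\pm q$.
\end{proof}

\section{Conclusions}

Persistent links blur the present communities, but they also store the dynamics. In the symmetric model studied here, with an infinite past and parameters bounded away from $0$ and $1$, every past value of both persistences becomes learnable at the degree at which communities become detectable.

We have not treated the critical degree $c=c_*$, and for $k\ge3$ we give no formula for $c_*$. For time-varying parameters we prove consistency without a rate, and the search in phase 3 is not meant to be practical. It would be useful to know how far into the past a graph with $n$ nodes allows one to see, and to find a short explicit list of trees for Theorem \ref{t:rate}. Rigidity for unequal groups and general affinity matrices is also open.

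\end{document}
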